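\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\LARGE Continuous-Time Singular Linear-Quadratic Control with Nonnegative Inputs: The Existence of Impulse-Free Solutions Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}

\begin{abstract}
This paper determines how much of the known characterization of impulse-free solutions in singular linear-quadratic (LQ) control survives when the inputs must be nonnegative. For time-invariant, infinite-horizon problems with positive semidefinite cost, we show that the geometric condition survives, with cones in place of subspaces, but that it can no longer be tested. The existence of a locally integrable optimal control for every initial state is undecidable for rational data, even if the state matrix is stable and everything except one column of the input matrix is fixed. Hence, no algebraic Riccati equation, matrix inequality or rank condition characterizes it. The proof also shows that it is undecidable whether a continuous-time linear time-invariant system, started from a given state, can satisfy given polyhedral constraints on its state and input for all time.
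\end{abstract}

\section{Introduction}

This paper is concerned with the continuous-time, infinite-horizon LQ problem in which the input weight $R$ may be singular and the inputs can only take nonnegative values. When $R$ is singular, impulses may be needed to attain the optimal cost \cite{HS83,WKS86}. For unconstrained inputs, Ferrante and Ntogramatzidis \cite{FN14a,FN14b} determined when this does not happen. By \cite[Theorem 1]{FN14b}, an impulse-free optimal control exists for every initial state if and only if either of the following holds: {\bf i)} the constrained generalized algebraic Riccati equation has a positive semidefinite solution; {\bf ii)} the cost can be made finite from every initial state, and the subspaces $\gS^\star$ and $\gR^\star$ of the underlying system coincide. For a stable system, the second condition amounts to finitely many rank computations. Later work has examined the geometry of this Riccati equation \cite{NF17}, its generic unsolvability \cite{BQP19} and its stochastic counterparts \cite{SY18,ZYM26}, again without input constraints.

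A sign constraint on the inputs is a mild departure from this setting. The dynamics remain linear, and the problem remains convex and positively homogeneous. Controllability still has a finite algebraic test \cite{Br72}, and an LQ theory is available, mainly for positive definite $R$, see \cite{Pa80,HES98}. It is therefore natural to look for a version of \cite[Theorem 1]{FN14b} for nonnegative inputs. We prove that condition {\bf ii)} has an exact counterpart (Theorem \ref{thm1}). We then prove that no algorithm can test it, or any equivalent condition (Theorem \ref{thm2}). In particular, condition {\bf i)} has no algebraic counterpart (Corollary \ref{cor1}).

The closest undecidability results in control rely on a non-convex ingredient, such as discrete modes \cite{HKPV98}, saturation in the dynamics \cite{BBKT01}, or a control set that is a union of affine subspaces \cite{FOPSW19}. For linear systems with convex polyhedral constraints, the lower bounds known to us are NP-hardness and reductions from Skolem and positivity problems whose decidability is open \cite{BDJB10,FOPSW19,DP21}. Our proof gives undecidability for linear dynamics under linear inequalities alone (Proposition \ref{prop2}). It borrows the encoding of counters by powers of two from hybrid automata \cite{HKPV98}, and the switching of constraints by a binary signal from \cite{BM99}. The difficulty is that no signal can be declared binary in a convex problem. Both the clock and the branching of the computation have to be forced by linear inequalities.

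{\bf Notation.} Inequalities between vectors hold entry by entry, $\real^m_+$ is the nonnegative orthant, and $\one$ is a vector of ones. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $*$ for convolution on $[0,\infty)$. Relations between measurable functions hold almost everywhere. The symbols $\gV^\star$, $\gS^\star$ and $\gR^\star=\gV^\star\cap\gS^\star$ stand for the largest output-nulling, the smallest input-containing and the largest output-nulling reachability subspace \cite{TSH01}. A set of finitely described objects is $\Pi^0_1$ if its complement is recursively enumerable. It is {\em $\Pi^0_1$-complete} if, in addition, every $\Pi^0_1$ set reduces to it by a computable map; such a set is undecidable.

\subsection{Preliminaries}

Let $A\in\real^{n\times n}$, $B\in\real^{n\times m}$, $C\in\real^{p\times n}$ and $D\in\real^{p\times m}$, and consider the system
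\begin{equation}\label{sys}
\dot x(t)=A\,x(t)+B\,u(t),\qquad y(t)=C\,x(t)+D\,u(t),\qquad x(0)=x_0 .
\end{equation}
A control $u$ is {\em admissible} if it is locally integrable on $[0,\infty)$ and $u\ge0$.

\begin{problem}\label{prb}
Among the admissible controls, minimize
\[
J(x_0,u)=\int_0^\infty\|y(t)\|^2\,dt
\]
subject to (\ref{sys}).
\end{problem}

Every positive semidefinite quadratic cost in $(x,u)$ has this form, with $R=D^\top D$. We denote the infimum by $J^\star(x_0)$. A {\em regular solution} is an admissible control with $J(x_0,u)=J^\star(x_0)<\infty$. Thus, regular means impulse-free. In \cite{FN14b} regular solutions are also required to be smooth, but under a sign constraint smoothness fails already for $R>0$. For example, if $B=0$, $D=1$ and $Ce^{At}x_0=-e^{-t}\sin t$, the only optimal control is $e^{-t}\max\{0,\sin t\}$.

We will use the two convex cones
\begin{align*}
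\gN&=\ker D\cap\real^m_+,\\
\gV_+&=\{x_0\in\real^n:\ y=0\text{ for some admissible control}\}.
\end{align*}
The first consists of the admissible input directions that carry no weight. The second plays the role of $\gV^\star$.

\section{Main results}

The first theorem identifies the part of the unconstrained theory that carries over.

\begin{theorem}\label{thm1}
For Problem \ref{prb}, the three conditions below are equivalent.
\begin{itemize}
\item[{\bf (A)}] A regular solution exists for every $x_0\in\real^n$.
\item[{\bf (B)}] There is a constant $\kappa$ such that, for every $x_0\in\real^n$, some regular solution satisfies $\|u(t)\|\le\kappa\,\|x(t)\|$.
\item[{\bf (C)}] $J^\star(x_0)$ is finite for every $x_0\in\real^n$, and $-B\,\gN\subseteq\gV_+$.
\end{itemize}
\end{theorem}

\begin{remark}
An unconstrained input is the difference of two nonnegative ones. With this substitution, the inclusion in {\bf (C)} becomes $B\ker D\subseteq\gV^\star$. This holds if and only if $\gV^\star$ is input-containing, and hence if and only if $\gS^\star=\gR^\star$, as in \cite{FN14b}. For nonnegative inputs, however, the equality $\gS^\star=\gR^\star$ is neither sufficient nor necessary. It holds for $\dot x=-x-u_2$, $y=x+u_1$, where $1\in-B\,\gN$ but $1\notin\gV_+$. It fails for $\dot x=-x+u_1$, $y=(u_1+u_2,\,x)$, where $\gN=\{0\}$.
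\end{remark}

If $A$ is Hurwitz, the control $u=0$ has finite cost. If moreover $\gN=\{0\}$, then {\bf (A)} holds by Theorem \ref{thm1}. Our main result shows that a single ray in $\gN$ is enough to make {\bf (A)} undecidable.

\begin{theorem}\label{thm2}
There exist rational matrices $A$, $B_1$, $C$, $D_1$ and a polynomial map $b:\real\to\real^n$ of degree two with rational coefficients, with the following properties. The matrix $A$ is Hurwitz, $\ker D_1$ contains no nonzero nonnegative vector, and the set of integers $N\ge1$ for which {\bf (A)} holds with
\[
B=[\,B_1\;\;-b(2^{-N})\,],\qquad D=[\,D_1\;\;0\,]
\]
is $\Pi^0_1$-complete. The set of all rational quadruples $(A,B,C,D)$ with $A$ Hurwitz that satisfy {\bf (A)} is $\Pi^0_1$-complete as well.
\end{theorem}

\begin{corollary}\label{cor1}
For the matrices of Theorem \ref{thm2}, the set of $\beta\in\real^n$ for which {\bf (A)} holds with $B=[\,B_1\;\;-\beta\,]$ and $D=[\,D_1\;\;0\,]$ is not semialgebraic.
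\end{corollary}

\begin{remark}
Consider any condition that, for fixed dimensions, is built from finitely many polynomial equations and inequalities in the data and in quantified matrix unknowns. By the Tarski--Seidenberg theorem, it defines a semialgebraic set. This covers algebraic Riccati equations with pseudo-inverses and kernel constraints, linear matrix inequalities, copositivity conditions and rank tests. By Corollary \ref{cor1}, no such condition is equivalent to {\bf (A)} in general.
\end{remark}

\section{Ancillary results and proof of the main results}

Let $E\in\real^{m\times r}$ be a matrix whose columns generate the polyhedral cone $\gN$, normalized so that $\one^\top E=\one^\top$. If $\gN=\{0\}$, all terms containing $E$ are absent. We start with a variant of Hoffman's error bound \cite{Ho52}, which splits off the part of an input that carries no weight.

\begin{lemma}\label{lem1}
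There is a constant $c$ such that every $u\in\real^m_+$ can be written as $u=\rho+E\mu$, where $\rho\ge0$ and $\mu\ge0$ depend continuously on $u$, and $\|\rho\|\le c\,\|D\rho\|$. If $D$ is rational, rational choices of $E$ and $c$ can be computed from $D$.
\end{lemma}

\begin{IEEEproof}
For $j=1,\ldots,r$ in turn, subtract from $u$ the largest multiple $\mu_j$ of the $j$-th column of $E$ that leaves a nonnegative vector. Each step is continuous. The support of the final remainder $\rho$ does not contain the support of any column of $E$. Hence, the smallest face of $\real^m_+$ containing $\rho$ meets $\ker D$ only at the origin. On each nonzero face with this property, the minimum of $\|Dv\|_\infty$ subject to $\one^\top v=1$ is positive, and it is the value of a linear program. Take $c$ larger than the reciprocals of these finitely many values.
\end{IEEEproof}

We call an admissible control {\em reduced} if $\|u(t)\|\le c\,\|Du(t)\|$. The next lemma shows that reduced controls with bounded cost cannot concentrate into impulses.

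\begin{lemma}\label{lem2}
Let $u_k$ be reduced controls, with states $x_k$ and outputs $y_k$ from a fixed $x_0$. Suppose that $(y_k)$ is bounded in $L^2(0,T)$ for every $T$. Then there are a subsequence and an admissible control $u$, with state $x$ and output $y$, such that for every $T$ we have $u_k\to u$ and $y_k\to y$ weakly in $L^2(0,T)$, and $x_k\to x$ uniformly on $[0,T]$.
\end{lemma}

\begin{IEEEproof}
We have $\|u_k\|\le c\,(\|y_k\|+\|C\|\,\|x_k\|)$. By Gronwall's inequality, $(x_k)$ is uniformly bounded on $[0,T]$, and so $(u_k)$ is bounded in $L^2(0,T)$. A diagonal argument gives a weak limit $u\ge0$. The variation of constants formula and the Arzel\`a--Ascoli theorem give the convergence of the states, and that of the outputs follows.
\end{IEEEproof}

Under the inclusion in {\bf (C)}, nothing is lost by using reduced controls only.

\begin{proposition}\label{prop1}
Let $-B\,\gN\subseteq\gV_+$. If an admissible control produces a locally square integrable output $y$ from $x_0$, then some reduced control produces the same output from $x_0$.
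\end{proposition}

\begin{IEEEproof}
For each column of $-BE$, choose an admissible control that gives zero output from that initial state. Collect these controls in a matrix $W(t)$ with nonnegative entries, and the states in a matrix $\Xi(t)$, so that
\[
\dot\Xi=A\,\Xi+B\,W,\qquad \Xi(0)=-BE,\qquad C\,\Xi+D\,W=0 .
\]
For any locally integrable $\mu$, the input $W*\mu-E\mu$ produces the state $\Xi*\mu$ from the origin. Since $DE=0$, the corresponding output is zero. Therefore, {\em replacing a term $E\mu$ in a control by $W*\mu$ does not change the output}.

Fix an integer $k\ge1$. For an integrable vector function $v\ge0$ on $[0,k]$, let
\[
|v|_\gamma=\int_0^k e^{-\gamma t}\,\one^\top v(t)\,dt .
\]
Choose $\gamma$ so large that $|W_j|_\gamma\le1/2$ for every column $W_j$ of $W$. For $\mu\ge0$ we then have $|W*\mu|_\gamma\le|\mu|_\gamma/2$, while $|E\mu|_\gamma=|\mu|_\gamma$.

Let $\nu$ be the infimum of $|v|_\gamma$ over the integrable controls $v\ge0$ that produce $y$ on $[0,k]$. Given $\varepsilon>0$, take such a control with $|v|_\gamma\le\nu+\varepsilon$, and write $v=\rho+E\mu$ pointwise as in Lemma \ref{lem1}. The control $\rho+W*\mu$ is nonnegative and also produces $y$. Thus,
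\[
\nu\le|\rho+W*\mu|_\gamma\le\nu+\varepsilon-|\mu|_\gamma/2,
\]
so that $|\mu|_\gamma\le2\varepsilon$. Since $D\rho=Dv$, the outputs produced by $\rho$ and $v$ differ only through the states, and this difference tends to zero uniformly on $[0,k]$ as $\varepsilon\to0$. Taking $\varepsilon$ small and extending $\rho$ by zero, we obtain a reduced control $u_k$ whose output satisfies $\|y_k-y\|\le1/k$ on $[0,k]$.

Apply Lemma \ref{lem2} to $(u_k)$. The limit $u$ produces $y$. Along the subsequence, $Du_k=y_k-Cx_k$ converges to $Du$ strongly in $L^2(0,T)$ for every $T$. Hence, $\|\int_I u\,dt\|\le c\int_I\|Du\|\,dt$ for every bounded interval $I$. By Lebesgue's differentiation theorem, $u$ is reduced.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
Each of the three conditions implies that $J^\star$ is finite on $\real^n$. Since $J^\star$ is convex and positively homogeneous of degree two, there is then a constant $L$ such that
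\begin{equation}\label{lip}
|J^\star(x)-J^\star(x')|\le L\,\max\{\|x\|,\|x'\|\}\,\|x-x'\|\qquad\forall\,x,x'\in\real^n .
\end{equation}
The implication {\bf (B)} $\Rightarrow$ {\bf (A)} is trivial.

{\bf (A)} $\Rightarrow$ {\bf (C)}. Let $e\in\gN$ and $x_0=-Be$, and apply $u=e/\varepsilon$ on $[0,\varepsilon]$. As $\varepsilon\to0$, the state stays bounded on this interval and $x(\varepsilon)\to0$. Since $De=0$, we get
\[
J^\star(x_0)\le O(\varepsilon)+J^\star(x(\varepsilon))\to0 .
\]
A regular solution from $x_0$ therefore has zero output, so $x_0\in\gV_+$.

{\bf (C)} $\Rightarrow$ {\bf (B)}. By Proposition \ref{prop1}, there is a minimizing sequence of reduced controls. The limit given by Lemma \ref{lem2} is optimal, because the norm of $L^2(0,T)$ is weakly lower semicontinuous for every $T$. Using Proposition \ref{prop1} once more, we may take the optimal control $u$ to be reduced, so that
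\begin{equation}\label{red}
\|u\|\le c\,(\|y\|+\|C\|\,\|x\|).
\end{equation}
Every tail of an optimal control is optimal. Hence, for $t\ge0$ and $h>0$,
\[
\int_t^{t+h}\|y(\tau)\|^2\,d\tau=J^\star(x(t))-J^\star(x(t+h)).
\]
Dividing by $h$ and letting $h\to0$, we find from (\ref{lip}) and (\ref{red}) that
\[
\|y\|^2\le L\,\|x\|\,\|\dot x\|\le L'\,\|x\|\,(\|x\|+\|y\|),
\]
where $L'$ does not depend on $x_0$. It follows that $\|y\|\le(L'+1)\|x\|$, and (\ref{red}) gives {\bf (B)}.
\end{IEEEproof}

\subsection{Simulation of a counter machine}

We now turn to Theorem \ref{thm2}. We first describe the runs of a counter machine by convex constraints in discrete time, two of which are quadratic. We then enforce these by linear constraints in continuous time.

A {\em two-counter machine} has labels $1,\ldots,\ell$ and two counters $n_1,n_2$ with values in the nonnegative integers. It halts when it reaches label $\ell$. Every other label carries one instruction, of one of two types:
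\begin{itemize}
\item increase $n_i$ by one and go to label $j'$;
\item if $n_i=0$, go to label $j'$; otherwise, decrease $n_i$ by one and go to label $j''$.
\end{itemize}
By Minsky's theorem \cite[Chapter 14]{Mi67}, there is a machine for which the set of integers $N\ge1$ such that the run from label $1$ with $(n_1,n_2)=(N,0)$ never halts is $\Pi^0_1$-complete. We fix such a machine.

Let $d=\ell+6$, and write the vectors of $\real^d$ as $z=(\lambda,a_1,q_1,a_2,q_2,f_1,f_2)$, with $\lambda\in\real^\ell$. The {\em code} of the configuration $(j,n_1,n_2)$ is the vector in which $\lambda$ is the $j$-th canonical basis vector,
\[
a_i=2^{-n_i},\qquad q_i=a_i^2,
\]
and the flag $f_i$ is $1$ if $n_i=0$ and $0$ otherwise. Let $\gZ$ be the set of vectors that satisfy, for $i=1,2$,
\begin{gather}
0\le z\le\one,\qquad 2a_i-1\le f_i\le a_i,\label{Zlin}\\
(a_i-f_i)^2\le q_i-f_i.\label{Zquad}
\end{gather}
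Every code belongs to $\gZ$. These constraints perform the zero test. Indeed, if $q_i=a_i^2$, then (\ref{Zquad}) reads $f_i\,(f_i-2a_i+1)\le0$, and both factors are nonnegative by (\ref{Zlin}). Thus,
\begin{equation}\label{flag}
z\in\gZ\ \text{ and }\ q_i=a_i^2\quad\Longrightarrow\quad f_i=\max\{0,\,2a_i-1\}.
\end{equation}
For $a_i=2^{-n_i}$, this is the correct value of the flag.

Let $Pz=(\lambda,a_1,q_1,a_2,q_2)$. For a label $j<\ell$ and a pair of flag values $\phi\in\{0,1\}^2$, let $T_{j,\phi}$ be the affine map that carries out instruction $j$ under these flags. Explicitly, $T_{j,\phi}(z)$ is obtained from $Pz$ by replacing $\lambda$ with the basis vector of the next label, and by replacing $(a_i,q_i)$ with $(a_i/2,q_i/4)$ if $n_i$ is increased, or with $(2a_i,4q_i)$ if $n_i$ is decreased. Define also the affine function
\[
g_{j,\phi}(z)=1-\lambda_j+\sum_{i=1}^2\big(\phi_i\,(1-f_i)+(1-\phi_i)\,f_i\big).
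\]
It vanishes on the codes with label $j$ and flags $\phi$, and is at least $1$ on all other codes. Let $\Gamma$ be the polyhedron of the pairs $(z,\hat z)$ such that the entry $\lambda_\ell$ of $z$ is zero and
\begin{equation}\label{Gam}
\|P\hat z-T_{j,\phi}(z)\|_\infty\le4\,g_{j,\phi}(z)\qquad\forall\,j<\ell,\quad\forall\,\phi\in\{0,1\}^2 .
\end{equation}

\begin{lemma}\label{lem3}
Let $z_0$ be the code of $(1,N,0)$. There exists a sequence $z_0,z_1,z_2,\ldots$ in $\gZ$ with $(z_k,z_{k+1})\in\Gamma$ for all $k\ge0$ if and only if the run from $(1,N,0)$ never halts.
\end{lemma}

\begin{IEEEproof}
If the run never halts, let $z_k$ be the code of its $k$-th configuration. For the pair $(j,\phi)$ that matches $z_k$, both sides of (\ref{Gam}) vanish. For the other pairs, the left-hand side is at most $4$ and the right-hand side is at least $4$.

Conversely, let a sequence be given, and suppose that $z_k$ is the code of the $k$-th configuration. Since $\lambda_\ell=0$, this configuration is not halting. By (\ref{Gam}) for the matching pair, $z_{k+1}$ agrees with the code of the next configuration except possibly in the flags. By (\ref{flag}), the flags agree too. The claim follows by induction.
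\end{IEEEproof}

To pass to continuous time we need a clock. The next lemma forces a square wave by inequalities that are linear in the unknown signals, without using $\pi$ as a coefficient.

\begin{lemma}\label{lem4}
Let $h$ and $w$ be locally integrable, and let $\dot\eta=h$ and $\ddot\zeta+\zeta=w$, with $\eta(0)=\zeta(0)=\dot\zeta(0)=0$. The inequalities
\begin{equation}\label{clock}
|w|\le1,\qquad|\sin t|\le h\le1,\qquad\eta+\zeta\le(t+2)(1-\cos t)
\end{equation}
hold on $[0,\infty)$ if and only if $h(t)=|\sin t|$ and $w(t)=\sign(\sin t)$.
\end{lemma}

\begin{IEEEproof}
We have $\zeta(t)=\int_0^t\sin(t-\tau)\,w(\tau)\,d\tau$. Assume (\ref{clock}). Its last inequality holds everywhere by continuity, and at $t=2k\pi$ it gives
\[
\int_0^{2k\pi}\big(h(\tau)-w(\tau)\sin\tau\big)\,d\tau\le0 .
\]
On the other hand, $h(\tau)\ge|\sin\tau|\ge w(\tau)\sin\tau$. Since $k$ is arbitrary, both of these inequalities are equalities, which determines $h$ and $w$.

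Conversely, for these $h$ and $w$ we have $\zeta(t)=\sin t\,|\sin t|-\eta(t)\cos t$ and $\eta(t)\le t$. Therefore,
\[
\eta+\zeta\le t\,(1-\cos t)+\sin^2t\le(t+2)(1-\cos t).
\]
\end{IEEEproof}

Write $\Gamma=\{(z,\hat z):\psi(z,\hat z)\ge0\}$, where $\psi$ is a rational affine map, scaled so that each of its entries is $1$-Lipschitz for $\|\cdot\|_\infty$. Let $\dot\theta=w$ with $\theta(0)=0$. We introduce locally absolutely continuous functions $z,\hat z$ with values in $\real^d$ and $s_1,s_2$ with values in $\real$. Their initial values are $z(0)=\hat z(0)=z_0$ and $s_i(0)=0$, where $z_0$ is the code of $(1,N,0)$. We require $z(t)$ to satisfy (\ref{Zlin}), and we impose
\begin{gather}
\|\dot z\|_\infty\le1-w,\qquad\|\dot{\hat z}\|_\infty\le1+w,\label{hold}\\
\|z-\hat z\|_\infty\le1-\cos t,\qquad\psi(z,\hat z)\ge-(1+\cos t)\,\one,\label{sample}\\
0\le s_i\le q_i-f_i+(1-w),\label{store}\\
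-(1-w)\le\dot s_i\le2,\qquad\dot s_i\ge2\,(a_i-f_i-\theta)-2\,(1-w),\label{rate}
\end{gather}
for $i=1,2$, where $a_i,q_i,f_i$ are the entries of $z(t)$. Condition (\ref{hold}) freezes $z$ and $\hat z$ in turn, and (\ref{sample}) compares them at the switching instants. Conditions (\ref{store}) and (\ref{rate}) produce the square in (\ref{Zquad}) by integrating a ramp.

\begin{lemma}\label{lem5}
The constraints (\ref{Zlin}) and (\ref{clock})--(\ref{rate}) can be satisfied on $[0,\infty)$, with the stated initial values, if and only if the run from $(1,N,0)$ never halts.
\end{lemma}

\begin{IEEEproof}
Let $I_k=[2k\pi,(2k+1)\pi]$ and $I_k'=[(2k+1)\pi,(2k+2)\pi]$. By Lemma \ref{lem4}, (\ref{clock}) has exactly one solution. For this solution, $w=1$ and $\theta(t)=t-2k\pi$ on $I_k$, while $w=-1$ and $\theta\ge0$ on $I_k'$.

Suppose that all the constraints hold, and put $z_k=z(2k\pi)$. By (\ref{hold}), $z=z_k$ on $I_k$, and $\hat z$ is constant on $I_k'$. The inequalities (\ref{sample}) hold everywhere by continuity. The first, at $t=(2k+2)\pi$, shows that $\hat z=z_{k+1}$ on $I_k'$. The second, at $t=(2k+1)\pi$, then gives $(z_k,z_{k+1})\in\Gamma$. On $I_k$, the number $\delta_i=a_i-f_i$ is constant and lies in $[0,1]$. From (\ref{store}) and (\ref{rate}) we obtain
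\[
q_i-f_i\ \ge\ s_i((2k+1)\pi)-s_i(2k\pi)\ \ge\ \int_0^\pi2\max\{0,\delta_i-\tau\}\,d\tau\ =\ \delta_i^2 .
\]
Hence $z_k\in\gZ$ for all $k$, and by Lemma \ref{lem3} the run never halts.

Conversely, let $(z_k)$ be a sequence as in Lemma \ref{lem3}, and define
\begin{align*}
z&=z_k, & \hat z&=z_k+\tfrac{1-\cos t}{2}\,(z_{k+1}-z_k) && \text{on } I_k,\\
z&=z_k+\tfrac{1+\cos t}{2}\,(z_{k+1}-z_k), & \hat z&=z_{k+1} && \text{on } I_k'.
\end{align*}
These functions are Lipschitz continuous and satisfy (\ref{hold}), and (\ref{Zlin}) holds by convexity. On both intervals, $\|z-\hat z\|_\infty\le(1-\cos t)/2$, and $(z,\hat z)$ is within $(1+\cos t)/2$ of $(z_k,z_{k+1})\in\Gamma$ in the maximum norm. This gives (\ref{sample}).

On $I_k$, let $s_i$ start from zero with $\dot s_i=2\max\{0,\delta_i-\theta\}$. Then $s_i\le\delta_i^2\le q_i-f_i$, so (\ref{store}) and (\ref{rate}) hold there. On $I_k'$, let $s_i$ return linearly to zero, so that $0\le s_i\le1$ and $-1\le\dot s_i\le0$. On this interval the upper bound in (\ref{store}) is at least $1$, and both lower bounds in (\ref{rate}) are at most $-2$. Thus, all the constraints are satisfied.
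\end{IEEEproof}

It remains to remove the explicit dependence on time. Define the state and the input
\begin{align*}
\xi&=(1,\ \cos t,\ \sin t,\ t,\ t\cos t,\ t\sin t,\ \eta,\ \zeta,\ \dot\zeta,\ \theta,\ z,\ \hat z,\ s_1,\ s_2),\\
v&=(h,\ w,\ \dot z,\ \dot{\hat z},\ \dot s_1,\ \dot s_2).
\end{align*}
The first six entries of $\xi$ solve an autonomous linear system with integer coefficients, which begins with
\begin{equation}\label{exo}
\dot\xi_1=0,\qquad\dot\xi_2=-\xi_3,\qquad\dot\xi_3=\xi_2 .
\end{equation}
In the constraints of Lemma \ref{lem5}, we express the constants and the given functions of time through these six entries. Each bound on an absolute value or a maximum norm is a finite set of linear inequalities. The dynamics and the constraints then take the form
\begin{equation}\label{via}
\dot\xi=F\,\xi+G\,v,\qquad H\,\xi+K\,v\ge0,
\end{equation}
where $F,G,H,K$ are rational and do not depend on $N$. We include in (\ref{via}) the inequalities
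\begin{equation}\label{extra}
\xi_1-\xi_2\ge0,\qquad-2\,\xi_1\one\le v\le2\,\xi_1\one,
\end{equation}
which all solutions of the constraints of Lemma \ref{lem5} satisfy. For $N\ge1$, the initial state depends on $N$ only through the entries $a_1=2^{-N}$ and $q_1=a_1^2$ of $z_0$. Thus, $\xi(0)=b(2^{-N})$ for a rational polynomial map $b$ of degree two, whose first three entries are $1,1,0$. We have proved the following result.

\begin{proposition}\label{prop2}
For $N\ge1$, system (\ref{via}) has a solution on $[0,\infty)$ with $\xi(0)=b(2^{-N})$ and $v$ locally integrable if and only if the run from $(1,N,0)$ never halts. In particular, for this fixed system it is undecidable whether the constraints can be satisfied for all time from a given rational initial state.
\end{proposition}

\subsection{Undecidability of the existence of regular solutions}

We turn (\ref{via}) into an LQ problem by penalizing the violation of its constraints. We also add one input that carries no weight, and whose unit impulse sends the initial state of the simulation to the origin.

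\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
Let $e_1$ be the first canonical basis vector of the state space of (\ref{via}), and define
\[
A=F-2\,G\one e_1^\top-\alpha I,\qquad B_1=[\,G\;\;0\,],\qquad C=H-2\,K\one e_1^\top,\qquad D_1=[\,K\;\;-I\,],
\]
where the integer $\alpha$ is so large that $A$ is Hurwitz. Let $\beta=b(2^{-N})$, and partition the input as $u=(u_1,u_2,u_3)$ conformably with $B=[\,G\;\;0\;\;-\beta\,]$.

If $u\ge0$ and $Du=0$, then $Ku_1=u_2\ge0$. By (\ref{extra}), the rows of $K$ include those of $-I$, so $u_1=0$ and $u_2=0$. This proves the claim on $\ker D_1$, and shows that $-B\,\gN$ is the ray generated by $\beta$. By Theorem \ref{thm1}, {\bf (A)} holds if and only if $\beta\in\gV_+$.

Multiplying state, input and output by $e^{\alpha t}$ shows that $\gV_+$ does not depend on $\alpha$. We may therefore determine it with $\alpha=0$. With $\xi=x$ and $v=u_1-2\,\xi_1\one$, the state equation and the condition $y=0$ become
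\begin{equation}\label{null}
\dot\xi=F\,\xi+G\,v-\beta\,u_3,\qquad H\,\xi+K\,v=u_2 .
\end{equation}
Every solution of (\ref{via}) gives a solution of (\ref{null}) with $u_3=0$ and $u_2\ge0$, and with $u_1\ge0$ by (\ref{extra}). Conversely, let an admissible control satisfy (\ref{null}) with $\xi(0)=\beta$. The first three entries of $\beta$ are $1,1,0$, so (\ref{exo}) and (\ref{extra}) give
\[
0\le\xi_1(t)-\xi_2(t)=1-\cos t-\int_0^t\big(1-\cos(t-\tau)\big)\,u_3(\tau)\,d\tau .
\]
At $t=2k\pi$ this yields $\int_0^{2k\pi}(1-\cos\tau)\,u_3(\tau)\,d\tau\le0$ for every $k$. Since $u_3$ is a nonnegative function, $u_3=0$, and $(\xi,v)$ solves (\ref{via}). By Proposition \ref{prop2}, {\bf (A)} holds if and only if the run from $(1,N,0)$ never halts. This proves the first assertion.

For the second, it remains to show that the failure of {\bf (A)} can be recognized by an algorithm, when the data are rational and $A$ is Hurwitz (the latter property is decidable). By Theorem \ref{thm1}, {\bf (A)} holds if and only if every column $x_0$ of $-BE$ lies in $\gV_+$. In that case Proposition \ref{prop1} gives a control with zero output and $\|u\|\le c\,\|Cx\|$. By Gronwall's inequality,
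\[
\|u(t)\|\le c\,\|C\|\,\|x_0\|\,e^{(\|A\|+c\|B\|\|C\|)\,t}.
\]
We can thus compute from the data an integer $M$ such that these controls satisfy
\begin{equation}\label{box}
0\le u(t)\le M^{j+1}\,\one\qquad\text{for }t\in[j,j+1),\quad j=0,1,\ldots
\end{equation}
Let $J_k(x_0)$ be the infimum of $\int_0^k\|y\|^2dt$ under (\ref{box}). We have shown that {\bf (A)} implies $J_k(x_0)=0$ for all integers $k\ge1$ and all columns $x_0$ of $-BE$. The converse follows by extracting a weak limit, as in Lemma \ref{lem2}.

Finally, $J_k(x_0)$ can be computed to any prescribed accuracy. Replace a control by its averages on a uniform grid of step $\varepsilon$, with $1/\varepsilon$ an integer. This preserves (\ref{box}) and changes the state on $[0,k]$ by $O(\varepsilon)$. On each cell, the new output is within $O(\varepsilon)$ of the average of the old one. By Jensen's inequality, the cost increases by at most $O(\varepsilon)$. Rounding the values of the control down to multiples of $\varepsilon$ adds another $O(\varepsilon)$, and leaves finitely many controls to compare. All the constants can be computed from the data and $k$. Hence, a search over $k$, $x_0$ and $\varepsilon$ finds a positive $J_k(x_0)$ whenever {\bf (A)} fails.
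\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor1}]
If the set were semialgebraic, its preimage under the polynomial map $b$ would be a finite union of points and intervals. The set of $N$ for which $2^{-N}$ lies in this preimage would be finite or cofinite, and hence decidable. This contradicts Theorem \ref{thm2}.
\end{IEEEproof}

\section{Concluding remarks}

For unconstrained inputs, the existence of impulse-free solutions of the infinite-horizon singular LQ problem has both a geometric and an algebraic description. We have shown that for nonnegative inputs only the geometric one remains, and that testing it for stable rational systems is exactly as hard as deciding that a program never halts. The dimensions in Theorem \ref{thm2} are fixed by the size of a universal counter machine, and we have not tried to minimize them. The smallest number of sign constraints that leads to undecidability remains open. The same is true of decidability on a finite horizon, since our simulation spends a fixed amount of time on each step.

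\begin{thebibliography}{99}

\bibitem{BDJB10}
P.~C. Bell, J.-C. Delvenne, R.~M. Jungers and V.~D. Blondel, ``The continuous Skolem-Pisot problem,'' {\em Theoretical Computer Science}, vol.~411, 2010.

\bibitem{BM99}
A.~Bemporad and M.~Morari, ``Control of systems integrating logic, dynamics, and constraints,'' {\em Automatica}, vol.~35, 1999.

\bibitem{BQP19}
C.~Bhawal, I.~Qais and D.~Pal, ``Constrained generalized continuous algebraic Riccati equations (CGCAREs) are generically unsolvable,'' {\em IEEE Control Systems Letters}, vol.~3, 2019.

\bibitem{BBKT01}
V.~D. Blondel, O.~Bournez, P.~Koiran and J.~N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' {\em Journal of Computer and System Sciences}, vol.~62, 2001.

\bibitem{Br72}
R.~F. Brammer, ``Controllability in linear autonomous systems with positive controllers,'' {\em SIAM Journal on Control}, vol.~10, 1972.

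\bibitem{DP21}
M.~Dantam and A.~Pouly, ``On the decidability of reachability in continuous time linear time-invariant systems,'' in {\em Proc. Hybrid Systems: Computation and Control}, 2021.

\bibitem{FN14a}
A.~Ferrante and L.~Ntogramatzidis, ``The generalised continuous algebraic Riccati equation and impulse-free continuous-time LQ optimal control,'' {\em Automatica}, vol.~50, 2014; arXiv:1305.5312.

\bibitem{FN14b}
A.~Ferrante and L.~Ntogramatzidis, ``Continuous-time singular linear-quadratic control: necessary and sufficient conditions for the existence of regular solutions,'' arXiv:1404.1667, 2014.

\bibitem{FOPSW19}
N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto and J.~Worrell, ``On the decidability of reachability in linear time-invariant systems,'' in {\em Proc. Hybrid Systems: Computation and Control}, 2019.

\bibitem{HS83}
M.~L.~J. Hautus and L.~M. Silverman, ``System structure and singular control,'' {\em Linear Algebra and its Applications}, vol.~50, 1983.

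\bibitem{HES98}
W.~P.~M.~H. Heemels, S.~J.~L. van Eijndhoven and A.~A. Stoorvogel, ``Linear quadratic regulator problem with positive controls,'' {\em International Journal of Control}, vol.~70, 1998.

\bibitem{HKPV98}
T.~A. Henzinger, P.~W. Kopke, A.~Puri and P.~Varaiya, ``What's decidable about hybrid automata?'' {\em Journal of Computer and System Sciences}, vol.~57, 1998.

\bibitem{Ho52}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' {\em Journal of Research of the National Bureau of Standards}, vol.~49, 1952.

\bibitem{Mi67}
M.~L. Minsky, {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NF17}
L.~Ntogramatzidis and A.~Ferrante, ``The geometry of the generalized algebraic Riccati equation and of the singular Hamiltonian system,'' arXiv:1706.05828, 2017.

\bibitem{Pa80}
M.~Pachter, ``The linear-quadratic optimal control problem with positive controllers,'' {\em International Journal of Control}, vol.~32, 1980.

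\bibitem{SY18}
J.~Sun and J.~Yong, ``Stochastic linear quadratic optimal control problems in infinite horizon,'' arXiv:1610.05021, 2016.

\bibitem{TSH01}
H.~L. Trentelman, A.~A. Stoorvogel and M.~Hautus, {\em Control Theory for Linear Systems}. Springer, 2001.

\bibitem{WKS86}
J.~C. Willems, A.~Kitap\c{c}i and L.~M. Silverman, ``Singular optimal control: a geometric approach,'' {\em SIAM Journal on Control and Optimization}, vol.~24, 1986.

\bibitem{ZYM26}
F.~Zhang, Z.~Yang and Q.~Meng, ``Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures,'' arXiv:2612.01354, 2026.

\end{thebibliography}

\end{document}
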